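# Lower Bounds for Second-Order Leader Rules in Repeated Play and Universal Portfolio Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal and Hazan analyzed Smooth Prediction, a variant of Follow-The-Leader, for $n$ actions and concave payoffs with slope at most $G$ and curvature at least $H$. Their regret bound has order $n\frac{G^2}{H}\log T$. For portfolios with price relatives in $[r,1]$ this is $nr^{-2}\log T$.

We show that the bound is tight, as $T\to\infty$, for every smooth payoff function with negative second derivative on a compact interval, provided $n$ is large enough. For portfolios, $n$ of order $\log(2/r)$ suffices. The lower bound holds for every memoryless rule that sees only the day, the leader under a fixed smooth concave regularizer, and the value, gradient and Hessian of the cumulative payoff at that leader. Its leading constant is sharp as $n$ grows.

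One more derivative removes the obstacle. Rules that also see the third derivative at the leader come arbitrarily close to the minimax leading constant, which for portfolios does not depend on $r$.

## 1 Introduction

A player and Nature meet on $T$ consecutive days. On each day the player picks a distribution $p$ from the simplex $\mathcal S^n$, and Nature picks a payoff vector $x_t\in I^n$, where $I=[a,b]$. The player receives $f(px_t)$, where $px_t$ is the inner product and $f$ is a fixed smooth function with $f''<0$ on $I$. Write $\hat p_{t-1}$ for the choice of an algorithm $\mathcal A$ on day $t$. Its worst-case regret is

$$R_T(\mathcal A)\triangleq\sup_{x_1,\dots,x_T}\ \mathbf E\Big[\max_{p\in\mathcal S^n}\sum_{t=1}^T f(px_t)-\sum_{t=1}^T f(\hat p_{t-1}x_t)\Big].$$

Three numbers describe the payoff function:

$$G=\max_I|f'|,\qquad H=\min_I|f''|,\qquad \beta=\max_I\frac{(f')^2}{|f''|}.$$

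We always have $\beta\le G^2/H$. The gap can be large, because the steepest point of $f$ need not be its least curved point. The main example is universal portfolio management under the "no-junk-bonds" assumption. There $f=\log$ and $I=[r,1]$, so $G^2/H=r^{-2}$ while $\beta=1$.

The Smooth Prediction algorithm of Agarwal and Hazan [AH05] plays the maximizer of the past payoff plus a logarithmic barrier. Its regret guarantee scales with $G^2/H$. Cover's algorithm [Cov91] and its extension to exp-concave payoffs [HAK07] scale with $\beta$, but they integrate over the simplex.

This leaves two questions. Is the factor $G^2/H$ a weakness of the analysis? If not, can the algorithm be repaired with the information it already has? Newton's method ends with the leader and the Hessian at the leader, and one might hope to compute a better play from these.

### 1.1 Our Results

Both answers are negative when $n$ is large. Fix a smooth concave regularizer. Call an algorithm a *rule of order $k$* if its play depends only on the day, the current regularized leader, and the derivatives of order $0,\dots,k$ of the cumulative payoff at that leader. The rule may be discontinuous or randomized and may know the horizon, but it has no other memory.

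For every $f$ and $\varepsilon>0$, and all $n\ge n_0(f,\varepsilon)$, we prove

$$R_T(\text{any rule of order two})\ \ge\ (1-\varepsilon)\,\frac{n-1}{2}\,\frac{G^2}{H}\,\log T-O(1).$$

Playing the leader itself, with a quadratic regularizer, matches this with $\varepsilon=0$. For Smooth Prediction we determine the coefficient of $\log T$ to be $(n-1)(\frac{G^2}{2H}+1)$, up to the same factor $1-\varepsilon$.

For portfolios we can take $n_0=C_\varepsilon\log(2/r)$, so the factor $r^{-2}$ is necessary already with logarithmically many assets. In particular, on unrestricted markets with $n$ large, every rule of order two has regret at least $2^{\Omega(n)}\log T-O(1)$.

In the other direction, for every $f$, $n\geq 2$ and $\varepsilon>0$ we give a rule of order three, called Corrected Prediction, with

$$R_T(\text{Corrected Prediction})\le (n-1)\Big(\frac\beta2+\varepsilon\Big)\log T+O(1).$$

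No algorithm can replace $\beta/2$ by a smaller number. So whenever $\beta<G^2/H$ and $n$ is large, three derivatives are necessary and sufficient for approaching the minimax constant.

All these statements concern $T\to\infty$ with the other parameters fixed. We do not estimate the $O(1)$ terms.

### 1.2 Connection to "Follow The Leader"

A day costs the leader roughly its squared slope divided by twice the curvature accumulated at the leader's position. Nature exploits this by sending the leader on a tour of the simplex. She chooses days that have slope near $G$ at the current position and curvature near $H$ at almost every other position of the tour.

This alone does not defeat a general rule. The Hessian may reveal which way the tour runs, and a player who knows the direction can step ahead of the leader and profit. Nature therefore picks the direction by a coin toss. She then inserts nearly flat days that hold the value and the Hessian at the leader to a schedule independent of the coin.

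In the resulting market, the leader is the best response to everything a rule of order two can see, up to an error $O(t^{-2})$ on day $t$. No such rule gains more than a constant over the leader in the whole game.

### 1.3 Other related work

The closest result is due to Zimmert, Agarwal and Kale [ZAK22]. They refuted a conjecture of [EHKK20] by showing that the log-barrier leader has regret $\Omega(2^n\log T\log\log T)$ on unrestricted markets. The idea of steering the leader among targets, each receiving little curvature from the days played at the others, is theirs. Their theorem concerns that one algorithm and does not give the dependence on $r$. We obtain the tight dependence, for every payoff function and all rules of order two. We do not recover their base $2$ or their factor $\log\log T$.

Jézéquel, Ostrovskii and Gaillard [JOG22] obtain regret $30(n-1)\log(T+16n)$ on all markets by adding a log-determinant of the Hessian to the objective. Corrected Prediction is a Newton-type step from the leader on a similar objective, and its potential function comes from their work. For portfolios, the constant $(n-1)/2$ is classical [CO96, OC98]. The point of our upper bound is that three derivatives at one point suffice to approach it.

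Grünwald and Kotłowski [GK10] prove a lower bound for all plug-in codes in one-parameter exponential families, using i.i.d. data. It separates predictions inside a model from predictions outside it. In our setting every algorithm plays inside the simplex, and the separation concerns what the algorithm observes.

The Online Newton Step [HAK07] is not a rule of order two, since its matrix is built along its own trajectory. Neither is the algorithm of Jouanne, Santoni and Scullin [JSS26], which stores $n^2+2n$ numbers and has regret $O(n^2\log T)$ on all markets. Thus a summary of size $O(n^2)$ can remove the dependence on $r$, although the Taylor polynomial at the leader cannot.

## 2 Notation and Theorem Statements

Let $n\ge2$, $d=n-1$ and $\rho=b-a>0$. "Smooth" means $C^\infty$, and $f$ is smooth on a neighbourhood of $I$. Let $V=\{u\in\mathbb R^n:\sum_i u(i)=0\}$, and let $\bar x$ be the orthogonal projection of $x$ onto $V$. Derivatives with respect to $p$ are taken along $V$.

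### 2.1 Rules of order two

A *regularizer* is an upper semicontinuous concave function $\psi:\mathcal S^n\to[-\infty,\infty)$ that is finite and smooth in the interior. It does not depend on $t$ or $T$, and $\psi=0$ is allowed. Put

$$W_t(p)=\sum_{s=1}^t f(px_s),\qquad F_t=\psi+W_t,\qquad p_t\in\arg\max_{\mathcal S^n}F_t .$$

We call $p_t$ the *leader*, breaking ties in any fixed measurable way. A *rule of order $k$* over $\psi$ chooses its play $\hat p_t\in\mathcal S^n$ for day $t+1$ as a measurable function of

$$t,\quad T,\quad p_t,\quad W_t(p_t),\ \nabla W_t(p_t),\ \dots,\ \nabla^kW_t(p_t)$$

and of private random coins. Smooth Prediction has $\psi(p)=\sum_i\log p(i)$ and $\hat p_t=p_t$. Its mixtures with the uniform distribution are also rules of order two, as is any reweighting of it computed from the Hessian.

The $O(1)$ terms below may depend on $f,I,n,\varepsilon$ and $\psi$. They do not depend on $T$ or on the rule.

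**Theorem 1 (main)** *For every $f$ and $\varepsilon\in(0,1)$ there is $n_0$ such that for all $n\ge n_0$, every regularizer, and every rule $\mathcal A$ of order two,*

$$R_T(\mathcal A)\ge(1-\varepsilon)\,d\,\frac{G^2}{2H}\log T-O(1).$$

*For $f=\log$ and $I=[r,1]$ one can take $n_0=C_\varepsilon\log(2/r)$, where $C_\varepsilon$ depends only on $\varepsilon$.*

**Corollary 2** *For $n\ge n_0$,*

$$d\Big((1-\varepsilon)\frac{G^2}{2H}+1\Big)\log T-O(1)\le R_T(\text{Smooth Prediction})\le d\Big(\frac{G^2}{2H}+1\Big)\log T+O(1).$$

*For every $n$, playing the leader with $\psi(p)=-\frac12|p|^2$ has regret at most $d\frac{G^2}{2H}\log T+O(1)$.*

The additional $d\log T$ is the price of the barrier. The upper bounds follow the argument of [AH05] with the constants tracked. The corollary is proved in Appendix B.

### 2.2 Corrected Prediction

The algorithm has a small parameter $\lambda>0$ and a large parameter $\Lambda\ge 1$.

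> **Corrected Prediction**
>
> 1. Compute the leader $p_t$ for $\psi(p)=\lambda\sum_i\log p(i)-\frac\Lambda2|p|^2$.
> 2. Let $L_t(p)=\log\det(\mathrm{Id}-\nabla^2W_t(p))$, and play
> $$\hat p_t=p_t-\frac\beta2\big(-\nabla^2F_t(p_t)\big)^{-1}\nabla L_t(p_t).$$

This is a rule of order three. Step 2 takes $O(tn^2+n^3)$ arithmetic operations, given the derivatives of $f$.

**Theorem 3** *For every $f$, $n\ge2$ and $\varepsilon>0$ there are $\lambda,\Lambda$ for which Corrected Prediction stays in the simplex and*

$$R_T(\text{Corrected Prediction})\le d(\beta/2+\varepsilon)\log T+O(1).$$

*Every algorithm has regret at least $d(\beta/2-\varepsilon)\log T-O(1)$.*

## 3 Proof of Main Theorem

We build one random market with two properties: the leader has large regret on it, and no rule of order two does noticeably better than the leader.

Let $D_t=F_t(p_t)-F_t(p_{t-1})\ge0$. Telescoping gives

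$$F_T(p_T)-\sum_{t=1}^Tf(p_{t-1}x_t)=\max\psi+\sum_{t=1}^TD_t. \tag{1}$$

Since $\max W_T\ge F_T(p_T)-\max\psi$, the regret of the leader is at least $\sum_tD_t$.

The tour is described by the following object. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *clock of size $m$* is a pair of smooth maps $\gamma:\mathbb T^L\to\mathcal S^m$ and $y:\mathbb T^L\to[0,1]^m$, for some $L$, such that

$$\gamma(\phi)\,y(\phi')=c(\phi-\phi')$$

for a function $c$, which we call the *profile*. We write $\mathbf E_u$ for the uniform average over $\mathbb T^L$.

**Lemma 4** *Take a clock of size $m\le n-2$ and points $z_0,z_1\in I$. Put $z(u)=z_1+(z_0-z_1)c(u)$, and let*

$$\Gamma<\frac{n-m-1}{2}\cdot\frac{f'(z(0))^2}{\mathbf E_u|f''(z(u))|}. \tag{2}$$

*There is a random sequence $x_1,x_2,\ldots\in I^n$ with the following properties for every regularizer.*

*(a) Every realization has $\sum_{t\le T}D_t\ge\Gamma\log T-O(1)$.*

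*(b) For $t\geq1$, every rule of order two has $\mathbf E\,[f(\hat p_tx_{t+1})-f(p_tx_{t+1})]\le O(t^{-2})$, with a constant independent of the rule.*

The clock we need is constructed in Appendix A.

**Lemma 5** *For $\delta,\eta\in(0,\frac12]$ there is a clock on $\mathbb T$ of size $O(\delta^{-2}\log(2/\eta))$ with $c(0)\le\eta$ and $\mathbf E_uc(u)=1-\delta$.*

**Proof of Theorem 1, first assertion:** Choose $z_1,z_0$ with $|f'(z_1)|=G$ and $|f''(z_0)|=H$, and apply Lemma 5 with $\eta=\delta$. Then $|z(0)-z_1|\le\rho\delta$ and $\mathbf E_u|z(u)-z_0|\le\rho\delta$. For small $\delta$, the second factor in (2) therefore exceeds $(1-\varepsilon/2)G^2/H$.

If $d\ge2m/\varepsilon$, we may take $\Gamma=(1-\varepsilon)dG^2/(2H)$. By (1) and (a), the leader has regret at least $\Gamma\log T-O(1)$. By (b), the expected regret of the rule is smaller by at most $O(1)$. The worst case is at least this expectation. □

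The bound on $n_0$ for portfolios is proved in Section 4. The rest of this section proves Lemma 4.

### 3.1 The probing days

The first $m$ actions carry the clock. We pad $\gamma$ with zeros and regard it as a map into $\mathcal S^n$. Let $V_0\subset V$ consist of the vectors that vanish on the first $m$ coordinates, and let $\Pi$ be the orthogonal projection onto $V_0$.

For $m<i\le n$, the *probing day* $x^i(\phi)$ has first $m$ coordinates $z_1\mathbf 1+(z_0-z_1)y(\phi)$. Its $i$-th coordinate is $b$, and its remaining coordinates are $a$. Hence

$$\gamma(\phi)\,x^i(\phi')=z(\phi-\phi'),\qquad \sum_i\big(v\,x^i(\phi)\big)^2=\rho^2|v|^2\quad(v\in V_0). \tag{3}$$

Given a sign $\sigma$, a phase $\phi_1\in\mathbb T^L$ and a point $\xi\in\mathcal S^n$, define the tour by

$$\phi_k=\phi_1+\sigma\omega\log k,\qquad q_k=(1-\zeta)\gamma(\phi_k)+\zeta\xi .$$

The constants $\omega\in\mathbb R^L$ and $\zeta>0$ are chosen below. Note that $q_k-q_{k-1}=O(1/k)$.

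The market is played in blocks, and block $k$ contains the probing days $x^i(\phi_k)$. Put

$$S_k(p)=\sum_{j\le k}\sum_if\big(p\,x^i(\phi_j)\big),\qquad M_k=-\nabla^2S_k(q_k).$$

Let $h(u)=|f''(z(u))|$ and $\bar h=\mathbf E_uh$, and fix a small $\mu>0$.

**Claim 1** *There are $\omega$, $k_1$ and a symmetric operator $\Theta_0\succeq4\rho^2\mu\,\mathrm{Id}$ on $V$, equal to $\rho^2(\bar h+4\mu)\,\mathrm{Id}$ on $V_0$, such that*

$$\Theta_0-(M_k-M_{k-1})\succeq2\rho^2\mu\,\mathrm{Id}$$

*for all sufficiently small $\zeta$, all $k>k_1$, and all $\sigma,\phi_1,\xi$.*

**Proof:** For a nonzero $\nu\in\mathbb Z^L$ we have $\int_0^\infty e^{-s}e^{\pm \mathrm is\nu\omega}ds=(1\mp \mathrm i\nu\omega)^{-1}$. This tends to zero as $\omega$ goes to infinity along a ray with rationally independent coordinates. Approximating $h$ uniformly by trigonometric polynomials, we can fix $\omega$ so that

$$\int_0^\infty e^{-s}h(\pm s\omega)\,ds\le\bar h+\mu/3 .$$

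Suppose first that $\zeta=0$. Let $g(s)=h(\sigma s\omega)$, and let $v\in V_0$ be a unit vector. By (3), $v^\top M_kv=\rho^2\sum_{j\le k}g(\log(k/j))$. Therefore

$$\rho^{-2}v^\top(M_k-M_{k-1})v=g(0)+\frac1k\sum_{j<k}g'\big(\log(k/j)\big)+O(1/k).$$

The sum is a Riemann sum of a bounded function that is continuous on $(0,1]$. So the right side converges to

$$g(0)+\int_0^\infty e^{-s}g'(s)\,ds=\int_0^\infty e^{-s}g(s)\,ds .$$

It is thus at most $\bar h+2\mu/3$ for $k$ larger than some $k_1$.

For general $\zeta$, write

$$M_k-M_{k-1}=-\nabla^2(S_k-S_{k-1})(q_k)-\int_0^1\nabla^3S_{k-1}\big(q_{k-1}+s(q_k-q_{k-1})\big)[q_k-q_{k-1}]\,ds .$$

The derivatives of $S_{k-1}$ are $O(k)$, while $q_k-q_{k-1}$ and its derivative in $\zeta$ are $O(1/k)$. Hence $M_k-M_{k-1}$ has norm at most $C$ and is $C$-Lipschitz in $\zeta$, with $C$ independent of $k,\sigma,\phi_1,\xi$. For small $\zeta$, its quadratic form on $V_0$ is at most $\rho^2(\bar h+\mu)|v|^2$.

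Set $\Theta_0=\rho^2(\bar h+4\mu)\Pi+K(\mathrm{Id}-\Pi)$. For $v=v_1+v_2$ with $v_1=\Pi v$,

$$v^\top(\Theta_0-M_k+M_{k-1})v\ge3\rho^2\mu|v_1|^2-2C|v_1||v_2|+(K-C)|v_2|^2 .$$

This is at least $2\rho^2\mu|v|^2$ when $K$ is large. □

### 3.2 The steering days

The market has a hidden parameter $\theta=(\xi,\Theta,\alpha)$. Here $\sum_i\xi(i)=1$, $\Theta$ is a symmetric operator on $V$, and $\alpha\in\mathbb R$. In the Euclidean space of these triples, let $\mathcal B_j$ be the closed ball of radius $j\kappa$ about $(\mathbf 1/n,\Theta_0,0)$. Fix $\kappa>0$ so that on $\mathcal B_3$ we have $\xi(i)\ge1/(2n)$ and $\|\Theta-\Theta_0\|\le\rho^2\mu$.

We write $O_1(\cdot)$ for a bound that holds both for a quantity and for its derivative in $\theta$. Such bounds are uniform over $\theta\in\mathcal B_3$, over $k$, and over the other random choices. Functions of $p$ are measured in the norm of $C^4(\mathcal S^n)$ unless stated otherwise.

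Let $P_kg$ be the Taylor polynomial of degree two of $g$ at $q_k$. We have $q_k-q_{k-1}=O(1/k)$, and this difference does not depend on $\theta$. So, by the mean value theorem,

$$g=O_1(1)\quad\Longrightarrow\quad P_kg=O_1(1),\qquad(P_k-P_{k-1})g=O_1(1/k). \tag{4}$$

The schedule that Nature will enforce is

$$Y_k(p)=\alpha-\tfrac12(p-q_k)^\top\Theta(p-q_k).$$

**Claim 2** *Every block can be completed to the same length $N$, using days that depend smoothly on $\theta$ and are $O_1(1)$, so that the following hold for some constants $c_*$, $k_0$ and $c_1>0$.*

*(i) The function $U_k=W_{kN}-kc_*$ is $O_1(k)$, and $P_kU_k=kY_k$ for all $k\ge k_0$.*

*(ii) For $v\in V$, the average of $(vx)^2$ over the days $x$ of any block is at least $c_1|v|^2$.*

**Proof:** We first find the quadratic that each block should add. Let

$$A_k=(kY_k-P_kS_k)-\big((k-1)Y_{k-1}-P_{k-1}S_{k-1}\big),$$

where the second bracket is zero for $k=1$. We have $Y_k-Y_{k-1}=O_1(1/k)$, $S_k-S_{k-1}=O_1(1)$ and $S_{k-1}=O_1(k)$. With (4), these give $A_k=O_1(1)$. By Claim 1,

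$$-\nabla^2A_k=\Theta-(M_k-M_{k-1})\succeq\rho^2\mu\,\mathrm{Id}\qquad(k>k_1).$$

Replace each of $A_1,\dots,A_{k_0}$ by their average, for a large constant $k_0$. Now $-\nabla^2A_k\succeq\frac12\rho^2\mu\,\mathrm{Id}$ for all $k$, and

$$\sum_{j\le k}A_j=kY_k-P_kS_k\qquad(k\ge k_0). \tag{5}$$

Fix a compact convex set $\mathcal K$ of quadratics with negative definite Hessian that contains a ball of fixed radius around every $A_k$.

Next we approximate each $Q\in\mathcal K$ by actual days. Fix $\bar z\in(a,b)$ with $f'(\bar z)\ne0$. Let $v_1,\dots,v_d$ be the images of a fixed orthonormal basis of $V$ under $\big(\nabla^2Q/(2f''(\bar z))\big)^{1/2}$. There is a unique $\ell\in\mathbb R^n$ such that, on the simplex,

$$Q(p)=2d\,f'(\bar z)\,p\ell+f''(\bar z)\sum_{i=1}^d(pv_i)^2 .$$

Both $\ell$ and the $v_i$ depend smoothly on $Q$. Take a small $\tau>0$ with $\tau^{-2}$ an integer. The *steering days* for $Q$ are the $2d$ vectors

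$$\bar z\mathbf 1\pm\tau v_i+\tau^2\ell,$$

each repeated $\tau^{-2}$ times. They lie in $I^n$ when $\tau$ is small. By Taylor's formula in $\tau$, their total payoff is

$$c_*+Q+\tau e_Q,\qquad c_*=2d\tau^{-2}f(\bar z).$$

Here the remainder $e_Q\in C^4(\mathcal S^n)$ and its derivative in $Q$ are bounded on $\mathcal K$, uniformly for small $\tau$.

Finally we cancel the remainders. Define $Q_k$ recursively by

$$Q_k=A_k-\tau P_ke_{Q_k}-(P_k-P_{k-1})E_{k-1},\qquad E_k=\tau\sum_{j\le k}e_{Q_j}, \tag{6}$$

omitting the last term of the first equation when $k=1$.

Suppose $Q_1,\dots,Q_{k-1}\in\mathcal K$. By (4), the right side of the first equation, as a function of $Q_k\in\mathcal K$, is within $C\tau$ of $A_k$ and is $C\tau$-Lipschitz. The constant $C$ does not depend on $k$ or $\tau$. For small $\tau$ this map is a contraction of $\mathcal K$ into its interior. Its fixed point $Q_k$ is smooth in $\theta$ by the implicit function theorem.

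Differentiating (6) and using (4) gives, after enlarging $C$,

$$\|\partial_\theta Q_k\|\le C+C\tau\max_{j\le k}\|\partial_\theta Q_j\| .$$

Fix $\tau$ with $C\tau\le\frac12$. Then $\|\partial_\theta Q_k\|\le2C$ for all $k$.

Block $k$ consists of its probing days and the steering days for $Q_k$. Thus $N=n-m+2d\tau^{-2}$ and $U_k=S_k+\sum_{j\le k}Q_j+E_k$. Summing (6) gives

$$\sum_{j\le k}Q_j+P_kE_k=\sum_{j\le k}A_j,$$

and (i) follows from (5). For (ii), the steering days contribute at least $2\sum_i(vv_i)^2=v^\top\nabla^2Q_k\,v/f''(\bar z)$ to the sum of $(vx)^2$. This is at least a constant times $|v|^2$ on $\mathcal K$. □

**The random market.** Draw the following independently:

- a uniform sign $\sigma$;
- a uniform phase $\phi_1$;
- a uniform permutation $\pi$ of $[N]$;
- a parameter $\theta$ with density $s^2$, where $s\ge0$ is smooth and supported in $\mathcal B_1$.

Play the blocks one after another, with the days of each block in the order $\pi$.

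### 3.3 What a rule observes

Fix a regularizer and a time $t$ with $kN\le t<(k+1)N$. Normalize the rule's information as

$$o_t=\Big(\frac{p_t-(1-\zeta)\gamma(\phi_k)}{\zeta},\ \ -\frac{\nabla^2W_t(p_t)}{k},\ \ \frac{W_t(p_t)-kc_*}{k}\Big).$$

**Claim 3** *For large $k$, the leader is unique and interior, $p_t=q_k+O_1(1/k)$, and $o_t=\theta+O_1(1/k)$.*

**Proof:** For $\Delta\in V$ with $|\Delta|\le\zeta/(4n)$, every coordinate of $q_k+\Delta$ is at least $\zeta/(4n)$. On this ball let $g_\theta(\Delta)=U_k(q_k+\Delta)/k$. By Claim 2, $g_\theta$ is $O_1(1)$ in the $C^3$ norm. Its value, gradient and Hessian at $0$ are $\alpha$, $0$ and $-\Theta$, identically in $\theta$.

The unfinished block has fewer than $N$ days, and $\psi$ has bounded derivatives in this region. Hence

$$\frac{F_t(q_k+\Delta)-kc_*}{k}\quad\text{and}\quad\frac{W_t(q_k+\Delta)-kc_*}{k}$$

both differ from $g_\theta$ by $O_1(1/k)$ in $C^3$.

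It follows that $F_t/k$ has gradient $O(1/k)$ at $q_k$, and Hessian $\preceq-\Theta/2$ on a ball of fixed radius about $q_k$. By concavity it has a unique maximizer $q_k+\Delta$, with $\Delta=O(1/k)$.

Differentiating the first-order condition in $\theta$ gives

$$\|\partial_\theta\Delta\|=O\big(\|(\partial_\theta\nabla g_\theta)(\Delta)\|+1/k\big).$$

The function $\partial_\theta\nabla g_\theta$ is Lipschitz and vanishes at $0$. Hence $\Delta=O_1(1/k)$.

For $j=0,2$, the difference $\nabla^jg_\theta(\Delta)-\nabla^jg_\theta(0)$ is $O(1/k)$. So is its derivative in $\theta$, which equals

$$(\partial_\theta\nabla^jg_\theta)(\Delta)-(\partial_\theta\nabla^jg_\theta)(0)+\nabla^{j+1}g_\theta(\Delta)[\partial_\theta\Delta].$$

These estimates give the three components of $o_t-\theta$. □

### 3.4 Proof of Lemma 4

The days with bounded $k$ affect only the constants, so let $k$ be large.

**Proof of (a):** Let $x=x_{t+1}$ be a probing day of block $k+1$. Then $\nabla F_{t+1}(p_t)=f'(p_tx)\bar x$. Within distance $O(1/k)$ of $q_k$ we have $\nabla^2F_{t+1}=-k\Theta+O(1)$. On $V_0$, the quadratic form of $\Theta$ is at most $h_*|v|^2$, where $h_*=\rho^2(\bar h+5\mu)$.

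Evaluating $F_{t+1}$ at $p_t+f'(p_tx)\Pi x/(kh_*)$ gives

$$D_{t+1}\ge\frac{f'(p_tx)^2\,|\Pi x|^2}{2kh_*}-O(k^{-2}).$$

By (3), $|p_tx-z(0)|\le\zeta\rho+O(1/k)$. Also by (3), the numbers $|\Pi x|^2$ sum to $\rho^2\dim V_0=\rho^2(n-m-1)$ over the probing days of a block. Choose $\mu$ and then $\zeta$ small enough. By (2), the block then contributes at least $\Gamma/k-O(k^{-2})$. Summing over $k\le T/N-1$ proves (a). □

**Proof of (b):** Since $\phi_1$ is uniform, $\phi_k$ is independent of $(\theta,\sigma,\pi)$. Condition on $\phi_k=\phi$ and on the rule's coins, and write $w=(\sigma,\pi)$.

The observation $o=o_t$ determines $p_t$, the value and the Hessian. It also determines the gradient, because $\nabla W_t(p_t)=-\nabla\psi(p_t)$. So $\hat p_t-p_t=v(o)$ for a function $v$ that does not depend on $w$, and $|v|\le2$.

*The observation says little about $w$.* For each $w$, Claim 3 shows that $\theta\mapsto o_t$ differs from the identity by $O(1/k)$ in $C^1(\mathcal B_3)$. This map is therefore injective and sends $\mathcal B_1$ into $\mathcal B_2$. Its image contains $\mathcal B_2$, by the contraction principle.

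The inverse is $o+O(1/k)$, with Jacobian determinant $1+O(1/k)$. Since $s$ is Lipschitz, the density of $o$ given $w$ has the form $s_w^2$, where

$$|s_w(o)-s(o)|\le C/k\qquad(o\in\mathcal B_2). \tag{7}$$

*Averaged over $w$, the next day is nearly fair.* Fix $o=(\xi,\Theta,\alpha)\in\mathcal B_2$. Let $x_w$ be the vector $x_{t+1}$ determined by $w$ and $o$. Up to $O(1/k)$, it equals the vector that the market with parameter $\theta=o$ would play. In that market, $q_k$ is exactly the observed leader $p_t$.

Averaging over $\pi$ averages over the days of block $k+1$. By Claim 2(i), $\nabla U_k(q_k)=0$, and we can expand $\nabla U_{k+1}$ about $q_{k+1}$. In the market with parameter $o$, this gives the average gradient

$$\frac1N\nabla(U_{k+1}-U_k)(q_k)=\frac{k+1}{N}\Theta(q_{k+1}-q_k)+O(1/k)=\sigma\,\frac{1-\zeta}{N}\,\Theta\,\partial_\omega\gamma(\phi)+O(1/k),$$

where $\partial_\omega$ is the derivative in direction $\omega$. The main term is odd in $\sigma$, so it cancels when we also average over $\sigma$. Together with Claim 2(ii), this yields

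$$\operatorname{avg}_wf'(p_tx_w)\,\bar x_w=O(1/k),\qquad\operatorname{avg}_w(vx_w)^2\ge\tfrac{c_1}{2}|v|^2. \tag{8}$$

*The gain is small.* Since $f''\le-H$, the expected gain of the rule over the leader is at most

$$\int_{\mathcal B_2}\operatorname{avg}_w\ s_w^2\Big[f'(p_tx_w)\,vx_w-\frac H2(vx_w)^2\Big]do .$$

Where $s\le2C/k$, the integrand is $O(k^{-2})$ by (7). Elsewhere, (7) gives $s_w\ge s/2$ and $|s_w^2-s^2|\le3Cs/k$. By (8) and the boundedness of $s$, the integrand there is at most

$$\frac{C'}{k}\,s|v|-\frac{Hc_1}{16}\,(s|v|)^2\le\frac{4C'^2}{Hc_1k^2}.$$

None of these constants depends on $\phi$ or on the rule. This proves (b). □

## 4 Application to Universal Portfolio Management

For $f=\log$ we take $z_1=r$ and $z_0=1$. The second factor in (2) becomes $z(0)^{-2}/\mathbf E_uz(u)^{-2}$.

Using Lemma 5 alone would take a number of assets polynomial in $1/r$, because the phases with $z(u)\approx r$ must have measure $O(r^2)$. We reduce this with a second clock. It uses the folding construction behind the polyhedral approximation of the disk by Ben-Tal and Nemirovski [BN01]; see also [FRT12]. We identify $\mathbb T$ with $[-\pi,\pi]$.

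**Lemma 6** *For $\eta\in(0,\frac12]$ there is a clock on $\mathbb T$ of size $O(\log(2/\eta))$ with $c(0)\le\eta$ and $c(u)\ge u^2/(16\pi^2)$.*

**Proof:** Put $\alpha_0=\phi$ and $\alpha_{l+1}=|\alpha_l|-\pi2^{-l-1}$, so that $|\alpha_l|\le\pi2^{-l}$. Let $s_l=\sin\alpha_l$, with positive and negative parts $s_l^\pm$. A tilde marks the same quantities for a second phase $\tilde\phi$. Then

$$\cos(\alpha_{l+1}-\tilde\alpha_{l+1})-\cos(\alpha_l-\tilde\alpha_l)=|s_l\tilde s_l|-s_l\tilde s_l=2(s_l^+\tilde s_l^-+s_l^-\tilde s_l^+).$$

Take the least $J\ge2$ for which $\vartheta=\pi2^{-J}$ satisfies $\vartheta^2\le\eta$. Telescoping gives

$$\begin{aligned}1+\vartheta^2-\cos(\phi-\tilde\phi)={}&2\sum_{l<J}(s_l^+\tilde s_l^-+s_l^-\tilde s_l^+)+(1-\cos\alpha_J)+\cos\alpha_J\,(1-\cos\tilde\alpha_J)\\&+\tfrac12(\vartheta+s_J)(\vartheta-\tilde s_J)+\tfrac12(\vartheta-s_J)(\vartheta+\tilde s_J).\end{aligned}$$

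The right side is a sum of $2J+4$ products $g_i(\phi)y_i(\tilde\phi)$ of continuous nonnegative functions on $\mathbb T$. Scale each product so that $\max y_i=1$. Then

$$\sum_i\max g_i\le4\sum_{l\ge0}\min(1,\pi2^{-l})^2+5\vartheta^2\le16 .$$

Let $\gamma_i=g_i/16$, and put the remaining weight on one more coordinate, on which $y=0$.

To make $\gamma$ and $y$ smooth, convolve both with a smooth even probability density supported in $[-\vartheta,\vartheta]$. The result is a clock with profile

$$c(u)=\tfrac1{16}\big(1+\vartheta^2-\chi^2\cos u\big)\qquad\text{for some }\chi\in[\cos\vartheta,1].$$

Hence $c(0)\le\vartheta^2/8\le\eta$. Since $\chi^2\ge\frac12$, we also have $c(u)\ge(1-\cos u)/32\ge u^2/(16\pi^2)$. □

**Proof of Theorem 1, second assertion:** Clocks can be mixed. Give them disjoint coordinates and separate phases, and multiply their maps $\gamma$ by weights that sum to one. The sizes add, and the new profile is the weighted sum of the profiles.

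Fix a small $\delta$ and let $\eta=\delta r$. Put weight $1-\delta$ on the clock of Lemma 5 with parameters $(\delta^4,\eta)$, and call its profile $c_0$. Put weight $\delta/5$ on each of five copies of the clock of Lemma 6. The total size is $m\le C(\delta)\log(2/r)$. We have $z(0)\le(1+\delta)r$ and

$$z(u)\ge c(u)\ge(1-\delta)c_0(u_0)+\frac{\delta}{80\pi^2}\big(u_1^2+\dots+u_5^2\big).$$

By Markov's inequality, $c_0(u_0)\ge1-\delta$ outside an event of probability at most $\delta^3$. On that event we use the second term. It is independent of $u_0$, and $(u_1^2+\dots+u_5^2)^{-2}$ is integrable on $[-\pi,\pi]^5$. So, with absolute constants,

$$\mathbf E_uz(u)^{-2}\le(1-\delta)^{-4}+\delta^3\cdot O(\delta^{-2})=1+O(\delta).$$

Choose $\delta$, depending only on $\varepsilon$, so that the second factor in (2) exceeds $(1-\varepsilon/2)r^{-2}$. As in Section 3, it then suffices to have $d\ge2m/\varepsilon$. □

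Taking $\varepsilon=\frac12$ and $r=2e^{-n/C_{1/2}}$ gives the bound $2^{\Omega(n)}\log T-O(1)$ for unrestricted markets.

## 5 Analysis of Corrected Prediction

We prove the upper bound of Theorem 3 here, and its lower bound in Appendix C. The potential is

$$\Psi_t=F_t(p_t)-\frac\beta2L_t(p_t).$$

In the next lemma and its proof, constants may depend on $f,I,n,\lambda$, but not on $\Lambda$ or $t$.

**Lemma 7** *Let $s_t=\bar x_t^\top(-\nabla^2F_{t-1}(p_{t-1}))^{-1}\bar x_t$. If $\Lambda$ is large enough, then $\hat p_{t-1}\in\mathcal S^n$ and*

$$\Psi_t-\Psi_{t-1}\le f(\hat p_{t-1}x_t)+O(s_t/\sqrt\Lambda).$$

**Proof:** Let $C_t=\mathrm{Id}-\nabla^2W_t$. Both $|f'''|$ and $|f''''|$ are $O(|f''|)$ on $I$. So the first two derivatives of $C_t$ in any unit direction lie between $\pm O(1)\,C_t$. It follows that $\nabla L_t$ and $\nabla^2L_t$ are $O(1)$ on the simplex.

Abbreviate $p=p_{t-1}$, $x=x_t$, $s=s_t$, $z=px$, $g=f'(z)\bar x$ and $A=-\nabla^2F_{t-1}(p)$. The norm $\|v\|_A=\sqrt{v^\top Av}$ satisfies

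$$\|v\|_A\ge\sqrt\Lambda\,|v|,\qquad\|v\|_A\ge\sqrt\lambda\,\max_i|v(i)|/p(i).$$

The first inequality gives $s=O(1/\Lambda)$ and $\|\hat p_{t-1}-p\|_A=O(1/\sqrt\Lambda)$. The second then shows that $\hat p_{t-1}$ lies in the simplex. By Taylor's formula and Cauchy–Schwarz,

$$f(\hat p_{t-1}x)\ge f(z)-\frac\beta2\,g^\top A^{-1}\nabla L_{t-1}(p)-O(s/\Lambda). \tag{9}$$

If $s=0$ the new payoff is constant and the lemma is immediate, so let $s>0$. Consider the ellipsoid $\|v\|_A\le5G\sqrt s$. On it, each term of the Hessian of $F_{t-1}(p+v)$ changes by a factor $1+O(\sqrt s)$. The new day adds at most $O(s)A$ to the negative Hessian. So both $-\nabla^2F_{t-1}$ and $-\nabla^2F_t$ lie between $(1\pm O(\sqrt s))A$ there.

We have $\nabla F_t(p)=g$ and $g^\top A^{-1}g\le G^2s$. Hence $F_t(p+v)<F_t(p)$ on the boundary of the ellipsoid, and $p_t-p$ lies inside it. Consequently

$$\|p_t-p-A^{-1}g\|_A=O(s),\qquad D_t\le\tfrac12f'(z)^2s+O(s^{3/2}). \tag{10}$$

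Since $C_{t-1}(p_t)\preceq-\nabla^2F_{t-1}(p_t)\preceq(1+O(\sqrt s))A$,

$$L_t(p_t)-L_{t-1}(p_t)=\log\big(1+|f''(p_tx)|\,\bar x^\top C_{t-1}(p_t)^{-1}\bar x\big)\ge|f''(z)|\,s-O(s^{3/2}).$$

By (10) and the bounds on the derivatives of $L_{t-1}$,

$$L_{t-1}(p_t)-L_{t-1}(p)=g^\top A^{-1}\nabla L_{t-1}(p)+O(s/\sqrt\Lambda).$$

Now use $F_t(p_t)-F_{t-1}(p)=f(z)+D_t$ together with (9), (10) and the last two estimates:

$$\Psi_t-\Psi_{t-1}\le f(\hat p_{t-1}x)+\frac s2\big(f'(z)^2-\beta|f''(z)|\big)+O(s/\sqrt\Lambda).$$

The middle term is nonpositive by the definition of $\beta$. □

Two standard estimates, both used in [AH05], complete the argument. Let $B_t=\mathrm{Id}+H\sum_{j\le t}\bar x_j\bar x_j^\top$. Then

$$\sum_{t=1}^TH\bar x_t^\top B_t^{-1}\bar x_t=\sum_{t=1}^T\Big(1-\frac{\det B_{t-1}}{\det B_t}\Big)\le\log\det B_T\le d\log T+O(1). \tag{11}$$

Next, suppose $\psi$ is $\lambda\sum_i\log p(i)$ plus a bounded function, with $\lambda\geq 0$. Then

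$$\max W_T\le F_T(p_T)+\lambda d\log T+O(1). \tag{12}$$

To see this, mix the maximizer of $W_T$ with the uniform distribution, giving the latter weight $1/T$. This costs $O(1)$ in payoff. Every coordinate of the mixture is at least $1/(nT)$, and one is at least $1/n$.

**Proof of Theorem 3, upper bound:** For large $\Lambda$ we have $-\nabla^2F_{t-1}\succeq B_t$. So (11) gives $\sum_ts_t\le\frac dH\log T+O(1)$. Also $L_T\le d\log T+O(1)$. Summing Lemma 7 and using (12), the regret is at most

$$d\Big(\frac\beta2+\lambda+O(\Lambda^{-1/2})\Big)\log T+O(1),$$

where only the final $O(1)$ depends on $\Lambda$. Take $\lambda=\varepsilon/2$ and then $\Lambda$ large. □

## 6 Conclusions

When $n$ is large, the factor $G^2/H$ in the bound of [AH05] is the true asymptotic cost of seeing only two derivatives at the leader. The third derivative reduces it to $\beta$.

Several questions remain open. We have not determined the best constant for rules of order two with fewer than $C_\varepsilon\log(2/r)$ assets, nor the horizon at which the lower bound takes effect. The proof also needs the rule to be memoryless, because a rule that remembers earlier leaders can learn the direction of the tour.

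## A Proof of Lemma 5

Let $j=\lceil2\delta^{-2}\log(4/\eta)\rceil$. Let $K$ be the multiple of $\cos^{2j}(u/2)$ with $\mathbf E_uK=1$. It is a nonnegative trigonometric polynomial of degree $j$.

On $[-\pi,\pi]$ we have $\cos^{2j}(u/2)\le e^{-ju^2/4}$. The mean of $\cos^{2j}(u/2)$ is $\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$. So a variable $X$ with density $K$ relative to the uniform measure satisfies

$$\Pr[|X|>w]\le\frac{2\sqrt j}{\pi}\int_w^\infty e^{-ju^2/4}du\le2e^{-jw^2/4}.$$

Let $J$ be the indicator of $\{|u|>\pi\delta\}$. The convolution $K*J$ is a trigonometric polynomial of degree at most $j$, with values in $[0,1]$. With $m=2j+1$, define

$$\gamma_i(\phi)=\frac1mK\Big(\phi-\frac{2\pi i}{m}\Big),\qquad y_i(\phi)=(K*J)\Big(\frac{2\pi i}{m}-\phi\Big).$$

Averaging over $m$ equally spaced points is exact for trigonometric polynomials of degree at most $2j$. Hence $\gamma(\phi)\in\mathcal S^m$, and $(\gamma,y)$ is a clock with profile $c=K*K*J$.

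The mean of $c$ equals that of $J$, which is $1-\delta$. Finally,

$$c(0)\le2\Pr[|X|>\pi\delta/2]\le4e^{-j\pi^2\delta^2/16}\le\eta.\qquad\square$$

## B Proof of Corollary 2

**Upper bounds.** Both regularizers have Hessian $\preceq-\mathrm{Id}$, so $-\nabla^2F_t\succeq B_t$. Since $p_{t-1}$ maximizes $F_{t-1}$, every feasible step $v$ satisfies

$$F_t(p_{t-1}+v)-F_t(p_{t-1})\le f'(p_{t-1}x_t)\,vx_t-\tfrac12v^\top B_tv .$$

Thus $D_t\le\frac12G^2\bar x_t^\top B_t^{-1}\bar x_t$. Now apply (1), (11) and (12), with $\lambda=1$ for the barrier and $\lambda=0$ for the quadratic regularizer.

**Lower bound.** Choose $\bar z,z'\in I$ with $g_0=f'(\bar z)(\bar z-z')>0$. Let $x^*$ have last coordinate $\bar z$ and all other coordinates $z'$. By concavity,

$$f(px^*)\le f(\bar z)-g_0(1-p(n)).$$

Every day $x$ satisfies $f(px)\le f(x(n))+G\rho(1-p(n))$.

For a large constant $K$, play $\lfloor T/K\rfloor$ days of the market used for Theorem 1, followed by copies of $x^*$. With $e_n$ the last vertex of the simplex,

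$$W_T(p)\le W_T(e_n)-\tfrac12g_0T\sum_{i<n}p(i).$$

Adding the barrier and maximizing over each coordinate separately gives

$$F_T(p_T)\le W_T(e_n)-d\log T+O(1).$$

By (1), the regret is at least $d\log T+\sum_{t\le T/K}D_t-O(1)$. Lemma 4(a) completes the proof. □

## C The Lower Bound in Theorem 3

We adapt the standard martingale adversary for quadratic losses [TW00, ABRT08]. Choose an interval $[z-\delta,z+\delta]\subset I$ such that $g^2/h>\beta-\varepsilon$, where $g=f'(z)$ and $h$ is the maximum of $|f''|$ on the interval.

Devote $K=\lfloor T/d\rfloor$ days to each coordinate $i\le d$. With independent uniform signs $\sigma_k$ and a constant $k_0$, set

$$m_0=\frac1{2n},\qquad m_k=m_{k-1}+\frac{g\sigma_k}{h\delta(k+k_0)}.$$

The $k$-th of these days is $z\mathbf 1+\delta\sigma_k(e_i-m_{k-1}\mathbf 1)$. If the walk leaves $[0,1/n]$, it stops. All unused days are $z\mathbf 1$. Given the past, every day has mean $z\mathbf 1$, so by Jensen's inequality any algorithm has expected payoff at most $Tf(z)$.

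Consider a fixed distribution with $p(i)=q$. Over the first $k$ steps of walk $i$, its payoff minus $kf(z)$ is at least

$$\sum_{j\le k}\Big[g\delta\sigma_j(q-m_{j-1})-\frac{h\delta^2}{2}(q-m_{j-1})^2\Big].$$

By induction on $k$, completing the square at each step, this sum equals

$$\sum_{j\le k}\frac{g^2}{2h(j+k_0)}+\frac{h\delta^2}{2}\Big[k_0(q-m_0)^2-(k+k_0)(q-m_k)^2\Big].$$

Let $p(i)$ be the last value of walk $i$ that lies in $[0,1/n]$, and put the remaining weight on coordinate $n$. If the walk exits, the negative term cancels the last summand, so the expression is nonnegative. Otherwise the expression is at least $\frac{g^2}{2h}\log T-O(1)$.

The increments of a walk have total variance at most $g^2/(h^2\delta^2k_0)$. By Kolmogorov's inequality, the exit probability tends to zero as $k_0\to\infty$, uniformly in $T$. For a large fixed $k_0$, summing over the $d$ coordinates gives expected regret at least $d(\beta/2-\varepsilon)\log T-O(1)$. □
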